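\documentclass[11pt]{amsart}

\usepackage{amssymb,amsmath}

\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\theoremstyle{remark}
\newtheorem{rema}{Remark}

\newcommand{\E}{{\mathbf E}}
\newcommand{\PM}{{\mathbf P}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Truncated variation]{Thresholding approach to the moments of truncated variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60G17, 60G22, 60E15}
\keywords{truncated variation, moment bounds, soft thresholding, fractional Brownian motion}

\begin{abstract}
We give a short proof of the Bednorz--\L ochowski bound
$\|TV^c(X)\|_k\leq Kc^{1-1/q}k^{p/q}$ for c\`adl\`ag processes whose increments have
$L^k$ norms at most of order $k^p|t-s|^q$ and satisfy a tail condition. The proof
shrinks the terms of one telescoping series and estimates the total variation of the
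result. For $p\geq 1$ the original hypotheses suffice. For $p<1$ one exponent in the
tail condition has to be corrected, and we show that the bound is false without a correction.
\end{abstract}

\maketitle

\section{Introduction}

Let $X(t)$, $t\in[0,1]$, be a real process whose paths are c\`adl\`ag. Its truncated
variation at level $c>0$ is
\begin{equation}\label{def}
TV^c(X)=\sup_m\ \sup_{0=t_0<\dots<t_m=1}\ \sum_{i=1}^m\big(|X(t_i)-X(t_{i-1})|-c\big)_+ .
\end{equation}
We write $TV=TV^0$ for the total variation. For any function $Y$ on $[0,1]$ the triangle
inequality, applied to each term of \eqref{def}, gives
\begin{equation}\label{tube}
\sup_{t}|X(t)-Y(t)|\leq c/2\quad\Longrightarrow\quad TV^c(X)\leq TV(Y).
\end{equation}
\L ochowski \cite{Lo} showed that equality holds for a suitable $Y$, but we need only
\eqref{tube}.
\smallskip

\noindent
Bednorz and \L ochowski obtained concentration inequalities for $TV^c(X)$ in \cite{BL1},
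assuming exponential integrability of the increments. In \cite[Theorem 1]{BL2} they
bounded the $k$-th moment of $TV^c(X)$ under assumptions that involve only moments of
order $k$. These are the closest results known to us, and both proofs start from an
arbitrary partition in \eqref{def}. Its intervals are sorted by length, and their
endpoints are approximated by paths through nested grids. A combinatorial lemma limits
how often a step of these paths is used. Long and short intervals are then decomposed
separately, and the levels above and below a critical one are summed separately.
\smallskip

\noindent
Here we prove the moment bound by writing down one function $Y$ to which \eqref{tube}
applies. There is then no partition to analyse, so the sorting, the combinatorial lemma
and the case distinction all disappear. The first grid is placed at the critical scale,
which also removes the sum over coarse levels and treats all $c>0$ at once. The hypotheses
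are those of \cite{BL2}, apart from one exponent in the growth condition. For $p\geq1$
our condition follows from the one printed there. For $p<1$ the printed statement is
false (Remark \ref{rem}), and our condition is the one to which the estimates of
\cite{BL2} lead.
\smallskip

\noindent
The ingredients are known. The telescoping series is that of Kolmogorov's chaining.
The $r$-adic grids, the critical scale and the geometrically decreasing thresholds come
from \cite{BL1,BL2}. Shrinking the terms of a multiscale expansion towards zero is the
soft thresholding of Donoho and Johnstone \cite{DJ}; for its use in variational problems
see \cite{CDLL}. What we add is the observation that this operation, together with
\eqref{tube}, replaces the analysis of partitions.

\section{The moment bound}

Fix $k\geq1$, $p>0$ and $0<q<1$. As in \cite{BL2}, we suppose that there are constants
$C_1,C_2>0$ and a positive decreasing function $f$ such that for all distinct $s,t\in[0,1]$
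\begin{equation}\label{A}
\|X(t)-X(s)\|_k\leq C_1k^p|t-s|^q
\end{equation}
and, whenever $d\geq C_2k^p|t-s|^q$,
\begin{equation}\label{B}
\big\|(|X(t)-X(s)|-d)_+\big\|_k\leq C_2k^p|t-s|^q\,f\Big(\frac{d}{C_2k^p|t-s|^q}\Big).
\end{equation}
The growth condition on $f$ is that for some integer $r\geq2^{1/q}$
\begin{equation}\label{C}
S:=\sum_{n=0}^\infty r^{n(1-q)}f\big((r^q/2)^n\big)<\infty .
\end{equation}
For $f(x)=x^{-\alpha}$ the series is geometric with ratio $2^\alpha r^{1-q-q\alpha}$, so
such an $r$ exists exactly when $\alpha>1/q-1$.

In \cite{BL2} the growth condition is printed as
\begin{equation}\label{Cprinted}
\sum_{n=0}^\infty r^{n(1-q)}f\big(C_3(r^q/2)^{n/p}\big)<\infty\quad\text{for every }C_3>0.
\end{equation}
If $p\geq1$, this implies \eqref{C}, because $r^q/2\geq1$ and $f$ decreases. The case
$p<1$ is discussed in Remark \ref{rem}.

The basic example is a process that satisfies \eqref{A} for all $k\geq1$ with the same
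$C_1$. Put $\beta=1+1/q$. Since $(x-d)_+\leq d^{-1/q}x^\beta$ for $x\geq0$ and $d>0$
(compare the proof of \cite[Lemma 5]{BL1}), we have
\begin{align*}
\big\|(|X(t)-X(s)|-d)_+\big\|_k&\leq d^{-1/q}\|X(t)-X(s)\|_{\beta k}^\beta\\
&\leq d^{-1/q}\big(C_1\beta^pk^p|t-s|^q\big)^\beta .
\end{align*}
Thus, for any $p>0$, conditions \eqref{B} and \eqref{C} hold for all $k\geq1$ with
$C_2=C_1\beta^p$, $f(x)=x^{-1/q}$ and any integer $r>2^{1/q^2}$.

\begin{theo}\label{main}
Let the c\`adl\`ag process $X$ satisfy \eqref{A}, \eqref{B} and \eqref{C} for a given
$k\geq1$. Then for every $c>0$
$$
\|TV^c(X)\|_k\leq Kc^{1-\frac1q}k^{\frac pq},\qquad\text{where }
K=4^{\frac1q-1}C_2^{\frac1q}\Big(\frac{C_1}{C_2}+2rS\Big).
$$
\end{theo}

\begin{proof}
Put $a=c/4$ and define $h>0$ by $C_2k^ph^q=a$. For $n\geq0$ let
$$
T_n=\{1-jhr^{-n}:\ j=1,2,\dots\}\cap[0,1].
$$
These sets, which may be empty, satisfy $T_n\subset T_{n+1}$ and $|T_n|\leq r^n/h$. For
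$t\in[0,1]$ let $\pi_n(t)$ be the smallest point of $T_n\cup\{1\}$ that is not less than
$t$. Then $0\leq\pi_n(t)-t<hr^{-n}$, so by right continuity
$$
X(t)=X(\pi_0(t))+\sum_{n=0}^\infty\Delta_n(t),\qquad
\Delta_n(t)=X(\pi_{n+1}(t))-X(\pi_n(t)).
$$
Shrink each term of the series towards zero, setting
$$
Y(t)=X(\pi_0(t))+\sum_{n=0}^\infty\sgn(\Delta_n(t))\,\big(|\Delta_n(t)|-2^{-n}a\big)_+ .
$$
The $n$-th term has moved by at most $2^{-n}a$. Hence the new series converges and
$|X(t)-Y(t)|\leq 2a=c/2$ for all $t$.

For $u\in T_{n+1}$ the function $\Delta_n$ equals $X(u)-X(\pi_n(u))$ on the interval
$\{t:\pi_{n+1}(t)=u\}$, and it vanishes off these intervals. The indicator of an interval
has total variation at most $2$, and $TV$ is subadditive over pointwise convergent series.
Therefore \eqref{tube} gives
\begin{equation}\label{path}
\begin{split}
TV^c(X)\leq TV(Y)\leq{}&\sum_{u\in T_0}|X(u+h)-X(u)|\\
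&+2\sum_{n=0}^\infty\sum_{u\in T_{n+1}}\big(|X(u)-X(\pi_n(u))|-2^{-n}a\big)_+ .
\end{split}
\end{equation}

It remains to take $L^k$ norms. By \eqref{A}, each term of the first sum has norm at most
$aC_1/C_2$. In the second sum
$$
C_2k^p|u-\pi_n(u)|^q\leq r^{-nq}a\leq2^{-n}a .
$$
So by \eqref{B} and the monotonicity of $f$, each term of level $n$ has norm at most
$r^{-nq}a\,f((r^q/2)^n)$; the terms with $u=\pi_n(u)$ are zero. By Minkowski's inequality,
$$
\|TV^c(X)\|_k\leq\frac1h\cdot\frac{aC_1}{C_2}
+2\sum_{n=0}^\infty\frac{r^{n+1}}{h}\,r^{-nq}a\,f\big((r^q/2)^n\big)
=\frac ah\Big(\frac{C_1}{C_2}+2rS\Big).
$$
Since $a/h=(c/4)^{1-1/q}(C_2k^p)^{1/q}$, this is the assertion.
\end{proof}

For the basic example, Theorem \ref{main} yields a tail estimate. This is
\cite[Corollary 1]{BL2}, without the restriction $p\leq1$ made there.

\begin{coro}\label{cor}
Let $p>0$, and let the c\`adl\`ag process $X$ satisfy \eqref{A} for all $k\geq1$ with the
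same $C_1$. There is a constant $D$, depending only on $C_1$, $p$ and $q$, such that
$$
\PM\big(TV^c(X)\geq Duc^{1-\frac1q}\big)\leq\exp\big(-u^{\frac qp}\big)
\quad\text{for } c>0,\ u\geq1.
$$
\end{coro}

\begin{proof}
As shown before Theorem \ref{main}, its hypotheses hold for all $k\geq1$ with $C_2$, $f$
and $r$ independent of $k$. Hence $K$ does not depend on $k$ either. Take $D=eK$ and
$k=u^{q/p}$. Markov's inequality for the $k$-th moment bounds the probability by $e^{-k}$.
\end{proof}

A standard fractional Brownian motion $X_H$ has centred Gaussian increments of variance
$|t-s|^{2H}$. It therefore satisfies \eqref{A} for all $k\geq1$ with $p=1/2$, $q=H$ and an
absolute constant $C_1$. Corollary \ref{cor} then gives \cite[Theorem 2]{BL2}; see also
\cite{BL1}.

\begin{theo}
For each $H\in(0,1)$ there is a constant $D_H$ such that
$$
\PM\big(TV^c(X_H)\geq D_Huc^{1-\frac1H}\big)\leq\exp(-u^{2H})
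\quad\text{for } c>0,\ u\geq1.
$$
\end{theo}

\begin{rema}\label{rem}
For $p<1$, condition \eqref{Cprinted} cannot replace \eqref{C} in Theorem \ref{main},
whatever $k\geq1$ and $q\in(0,1)$ are. To see this, let $\PM(N>y)=y^{-k}$ for $y\geq1$
and consider the random sawtooth
$$
X(t)=\dist(Nt,2\mathbb Z).
$$
The points $j/N$ show that $TV^{1/2}(X)\geq\lfloor N\rfloor/2$, and so
$\|TV^{1/2}(X)\|_k=\infty$. On the other hand, with $\delta=|t-s|$,
$$
|X(t)-X(s)|\leq\min(1,N\delta)\leq N^q\delta^q .
$$
Direct integration gives $\|N^q\mathbf 1_{\{N>y\}}\|_k=By^{q-1}$ for $y\geq1$, where
$B=(1-q)^{-1/k}$. Taking $y=1$ we get \eqref{A} with $C_1=B$. If $d=xBk^p\delta^q$ with
$x\geq1$, then $d\geq x\delta^q$ and
$$
\big\|(|X(t)-X(s)|-d)_+\big\|_k\leq\delta^q\big\|N^q\mathbf 1_{\{N>x^{1/q}\}}\big\|_k
=B\delta^qx^{1-1/q}.
$$
Thus \eqref{B} holds with $C_2=B$ and $f(x)=x^{1-1/q}$. For this $f$ the series in
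\eqref{Cprinted} is geometric with ratio $(2^{1/(pq)}r^{1-1/p})^{1-q}$, which is less than
$1$ when $p<1$ and $r$ is large.

The same example shows that, for every $p>0$, the range $\alpha>1/q-1$ which \eqref{C}
allows for $f(x)=x^{-\alpha}$ is optimal. The exponent $n/p$ appears to be a slip: the
estimate preceding formulas (2.4)--(2.5) of \cite{BL2} bounds the argument of $f$ from
below by a multiple of $(r^q/2)^n$, in our indexing, as in \eqref{C}. One could instead
keep \eqref{Cprinted} and raise the argument of $f$ in \eqref{B} to the power $1/p$. That
version follows from Theorem \ref{main} applied to the function $x\mapsto f(x^{1/p})$.
\end{rema}

\end{document}
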